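# A short proof of the stability bound for voting combinations of classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the bound of Evgeniou, Pontil and Elisseeff on the generalization error of a subsampled ensemble in terms of its leave-one-out error. A single covariance estimate replaces the auxiliary learning algorithm, the general stability theorem, and the martingale inequality behind that theorem. The resulting deviation term is smaller, and the bound also holds for finite ensembles. The published statement lacks a factor $1/\delta$ in one term, where $\delta$ is the margin, and can fail at confidence levels near zero. We prove the corrected statement in all cases, and the statement exactly as published whenever $\delta\ge1$ or the confidence level is at least $15/16$.

**Keywords:** Bagging, Leave-One-Out Error, Stability, Concentration Inequalities

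## 1. Introduction

Bagging trains a learning machine on many subsamples of the data and combines the results (Breiman, 1996). Evgeniou et al. (2004) explained why the leave-one-out error of such a combination is a reliable estimate of its test error. Their main result, Theorem 5.2, bounds the difference between the two errors in terms of the subsample size and the stability of the base machine. That theorem is the subject of this paper.

The original proof has several layers. An auxiliary algorithm is built by means of a dummy training point, its stability is estimated, and a theorem of Bousquet and Elisseeff (2002) is applied to it. That theorem rests on the inequality of McDiarmid (1989), which is proved by a martingale decomposition and the lemma of Hoeffding (1963).

Later work improved the general stability theorem by more elaborate arguments. Feldman and Vondrák (2018) obtained a bound of the same order as ours by making a differentially private selection among many independent training sets. Better rates for less stable machines are due to Feldman and Vondrák (2019), Bousquet et al. (2020), and Nguyen-Cung and Nguyen (2026a, 2026b), who reach the optimal order. These bounds carry larger constants and do not imply the theorem considered here.

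Our proof uses the fact that each leave-one-out term is exactly centered with respect to the point left out. This bounds the derivative of the moment generating function one term at a time, so no martingale is needed. The device of bounding this derivative is taken from Chatterjee (2007), and the estimate for a single term adapts the usual proof of Hoeffding's lemma. Conditionally centered sums also underlie (Feldman and Vondrák, 2018; Bousquet et al., 2020). Our contribution is to combine these ideas into a direct proof with the published constants. None of the cited results is assumed.

Section 2 fixes the notation. Section 3 contains the proof. Section 4, which is not needed for that proof, examines the missing factor in the published statement. Section 5 treats mixed ensembles and kernel machines.

## 2. Background and Notations

The training points $z_i=(\mathbf x_i,y_i)\in\mathcal X\times\{-1,1\}$, $i=1,\dots,\ell$, and the test point $z=(\mathbf x,y)$ are independent and identically distributed. All functions are assumed measurable. For $I\subseteq\{1,\dots,\ell\}$, let $f_I:\mathcal X\to\mathbb R$ be the output of the base machine trained on $(z_i)_{i\in I}$. The machine has stability $\beta_k$ on samples of size $k$ if, for all data and all $\mathbf x$,

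$$|f_I(\mathbf x)-f_{I\setminus\{i\}}(\mathbf x)|\le\beta_k\qquad\text{whenever } |I|=k,\ i\in I .$$

As in (Evgeniou et al., 2004, Theorem 5.1), $\beta_k$ is non-increasing in $k$. We use only $\beta_r\le\beta_{r-1}$.

### 2.1. ENSEMBLES

Fix index sets $I_1,\dots,I_T$ of size $r$ and weights $c_t\ge0$ with sum one. If these are drawn at random independently of the data, we condition on them. The ensemble, and the ensembles with one or two points deleted, are

$$F=\sum_t c_tf_{I_t},\qquad F_i=\sum_t c_tf_{I_t\setminus\{i\}},\qquad F_{ij}=\sum_t c_tf_{I_t\setminus\{i,j\}} .$$

The *expected combination* $\hat F$ of Evgeniou et al. (2004) is the case in which all $\binom{\ell}{r}$ subsets appear with equal weights.

Let $p_i=\sum_{t:\,i\in I_t}c_t$ be the total weight of the machines that use $z_i$. Every machine uses $r$ points, and deleting $z_i$ affects only the machines that use it. Hence

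$$\sum_{i=1}^{\ell}p_i=r,\qquad |F-F_i|\le p_i\beta_r,\qquad |F_j-F_{ij}|\le p_i\beta_{r-1}\quad(j\ne i). \tag{1}$$

For $\hat F$ we have $p_i=r/\ell$, and the middle inequality is the stability estimate of the original paper.

### 2.2. LEAVE-ONE-OUT ERROR

Let $\theta$ be the indicator function of $(0,\infty)$. For $\delta>0$ let $\pi_\delta(s)=\min\{1,\max\{0,1+s/\delta\}\}$. This function takes values in $[0,1]$, is $1/\delta$-Lipschitz, and satisfies $\pi_\delta\ge\theta$. The generalization error and the deterministic leave-one-out error are

$$R(F)=\mathbb E_z\,\theta(-yF(\mathbf x)),\qquad \mathrm{DLoo}_\delta(F)=\frac1\ell\sum_{i=1}^{\ell}\pi_\delta(-y_iF_i(\mathbf x_i)).$$

Throughout, $0<\eta<1$, and we abbreviate

$$u=\frac{r\beta_{r-1}}{\delta},\qquad L=\ln\frac1\eta .$$

The *oscillation* of a function is its supremum minus its infimum.

## 3. Generalization Error of Stable Ensembles

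We first recall the published result. In our notation, Theorem 5.2 of (Evgeniou et al., 2004) asserts that for $F=\hat F$, with probability at least $1-\eta$,

$$R(F)\le \mathrm{DLoo}_\delta(F)+\frac{r\beta_r}{\ell}+(1+2u)\sqrt{\frac{L}{2\ell}} . \tag{2}$$

The term $r\beta_r/\ell$ should read $r\beta_r/(\ell\delta)$. As printed, it is the only term that changes when the outputs and the margin are rescaled together, and Theorem 4.1 shows that a correction is necessary. We prove the following stronger form of the corrected bound.

**THEOREM 3.1.** *For every ensemble $F$ as in Section 2.1 and every $\delta>0$, with probability at least $1-\eta$,*

$$R(F)\le \mathrm{DLoo}_\delta(F)+\frac{r\beta_r}{\ell\delta}+\sqrt{\frac{(1+4u)L}{2\ell}} . \tag{3}$$

The probabilistic part of the argument is the next lemma.

**LEMMA 3.1.** *Let $G=g_1+\dots+g_\ell$ be a sum of bounded functions of independent variables $z_1,\dots,z_\ell$. Suppose that, when all variables except $z_i$ are fixed, $g_i$ has mean zero and oscillation at most $1$, and $G$ has oscillation at most $a_i>0$. Then, with $v=\sum_i a_i$,*

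$$\mathbb P(G>\tau)\le e^{-2\tau^2/v}\qquad\text{for all }\tau>0 .$$

**Proof:** Write $\mathbb E_i$ for the expectation over $z_i$ alone, and put

$$\varphi(\lambda)=\frac{\mathbb E_i[g_ie^{\lambda G}]}{\mathbb E_i[e^{\lambda G}]} .$$

Then $\varphi(0)=0$. By the quotient rule, $\varphi'(\lambda)$ is the covariance of $g_i$ and $G$ when the law of $z_i$ is reweighted in proportion to $e^{\lambda G}$. A standard deviation is at most half the oscillation, so this covariance is at most $a_i/4$. Thus, for $\lambda\ge0$,

$$\mathbb E_i[g_ie^{\lambda G}]\le\frac{\lambda a_i}{4}\,\mathbb E_i[e^{\lambda G}] . \tag{4}$$

Take expectations and sum over $i$. The function $m(\lambda)=\mathbb E e^{\lambda G}$ satisfies $m'(\lambda)\le\lambda v\,m(\lambda)/4$ and $m(0)=1$, so $m(\lambda)\le e^{\lambda^2v/8}$. Markov's inequality with $\lambda=4\tau/v$ gives the claim. □

**Proof of Theorem 3.1:** Define

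$$V_i(z)=\pi_\delta(-yF_i(\mathbf x)),\qquad g_i=\mathbb E_zV_i(z)-V_i(z_i),\qquad G=\sum_i g_i .$$

By (1), $R(F)\le\mathbb E_zV_i(z)+p_i\beta_r/\delta$ for every $i$. Averaging over $i$ gives

$$R(F)\le \mathrm{DLoo}_\delta(F)+\frac{r\beta_r}{\ell\delta}+\frac G\ell . \tag{5}$$

Now let $z_i$ vary with the other points fixed. The function $V_i$ does not change, so $g_i$ has mean zero and oscillation at most $1$. For $j\ne i$, the function $F_j$ stays within $p_i\beta_{r-1}$ of the fixed function $F_{ij}$. Each of the two terms of $g_j$ therefore has oscillation at most $2p_i\beta_{r-1}/\delta$. So Lemma 3.1 applies with

$$a_i=1+\frac{4\ell p_i\beta_{r-1}}{\delta},\qquad v=\ell(1+4u).$$

It gives $G\le\sqrt{vL/2}$ with probability at least $1-\eta$, and (3) follows from (5). □

**COROLLARY 3.1.** *For every ensemble $F$, and in particular for $\hat F$:*

*(a) Inequality (2), with $r\beta_r/(\ell\delta)$ in place of $r\beta_r/\ell$, holds with probability at least $1-\eta$. If $\delta\ge1$, so does (2) itself.*

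*(b) For every $\delta>0$, inequality (2) holds with probability at least $1-e^{1/(2\ell)}\eta$, even if the term $r\beta_r/\ell$ is deleted.*

**Proof:** Part (a) follows from $\sqrt{1+4u}\le1+2u$. For (b), put $L'=L-1/(2\ell)$. If $L'\le0$ there is nothing to prove. Otherwise apply Theorem 3.1 with $L'$ in place of $L$. We have $r\beta_r/\delta\le u$, and the Cauchy–Schwarz inequality gives

$$\frac u\ell+\sqrt{\frac{(1+4u)L'}{2\ell}}\le\sqrt{4u^2+(1+4u)}\,\sqrt{\frac1{4\ell^2}+\frac{L'}{2\ell}}=(1+2u)\sqrt{\frac L{2\ell}} . \tag{6}$$

This proves (b). □

It is useful to compare Lemma 3.1 with the standard tools. A direct application of Theorem 1.5 of Chatterjee (2007) gives the lemma with half the exponent, which does not suffice for the constants in (2). The covariance bound we use instead is Grüss's inequality. McDiarmid's inequality gives $\sum_i a_i^2$ in place of $\sum_i a_i$. For $\hat F$ this leads to the factor $1+4u$, as in (Bousquet and Elisseeff, 2002), whereas (2) has $1+2u$ and (3) has $\sqrt{1+4u}$.

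Notice also that $\sum_i a_i$ depends on the subsamples only through $\sum_i p_i=r$. This is why Theorem 3.1 holds for finite ensembles, which the stability bounds of Evgeniou et al. (2004) do not cover. Other bounds for finite ensembles appear in (Elisseeff et al., 2005; Foster et al., 2019). The present one has no term depending on $T$ and does not require the points to be used evenly.

## 4. The Bound in Its Published Form

We first show that (2) cannot hold for all values of its parameters.

**THEOREM 4.1.** *Let $1\le r\le\ell$ and $L<2\ell/(2\ell+1)^2$. There are a distribution, a base machine and a margin $\delta$ for which $\hat F$ violates (2) with probability one.*

**Proof:** Let $y=1$ always, and let the machine output the constant function

$$f_I=(r-|I|)\beta-\delta^2,\qquad \beta=\frac{\ell\delta(1+\delta)}{r}.$$

Its stability is $\beta$ for every sample size. We have $\hat F=-\delta^2$ and $\hat F_i=\delta$, so $R(\hat F)=1$ and $\mathrm{DLoo}_\delta(\hat F)=0$. The right-hand side of (2) equals

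$$\delta(1+\delta)+\bigl(1+2\ell(1+\delta)\bigr)\sqrt{\frac L{2\ell}} .$$

As $\delta\to0$, this tends to $(2\ell+1)\sqrt{L/(2\ell)}<1$. □

Since $2\ell/(2\ell+1)^2>1/(2\ell+3)$, the factor $e^{1/(2\ell)}$ in Corollary 3.1(b) cannot be replaced by $e^{1/(2\ell+3)}$. At the confidence levels used in practice, however, a refinement of (4) removes it.

**THEOREM 4.2.** *If $\eta\le1/16$, then for every ensemble $F$ and every $\delta>0$, inequality (2) holds with probability at least $1-\eta$, even if the term $r\beta_r/\ell$ is deleted.*

**Proof:** Keep the notation of Section 3, and fix $\lambda>0$ and all points except $z_i$. The weight $w=e^{\lambda G}/\mathbb E_ie^{\lambda G}$ has mean one and lies in an interval $[A,B]$ with $B/A=e^{\lambda a_i}$. Bounding the convex function $(w-1)_+$ by its chord on $[A,B]$ gives

$$\mathbb E_i[g_iw]=\mathbb E_i[(g_i-\inf g_i)(w-1)]\le\mathbb E_i(w-1)_+\le\frac{(B-1)(1-A)}{B-A}.$$

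Since $1+AB\ge2\sqrt{AB}$, the last fraction is at most

$$\frac{(\sqrt B-\sqrt A)^2}{B-A}=\tanh\frac{\lambda a_i}{4}.$$

(This is a known estimate of total variation distance; see Cohen and Fausti, 2023.)

Let $a=1+4u$ be the average of the $a_i$. Summing as in Lemma 3.1, and using the concavity of $\tanh$ on $[0,\infty)$, we get $(\ln m)'(\lambda)\le\ell\tanh(\lambda a/4)$. For $0<\varepsilon<1$, choose $\lambda$ with $\tanh(\lambda a/4)=\varepsilon$. Markov's inequality and $\operatorname{artanh}q\ge q+q^3/3$ then give

$$\mathbb P(G>\ell\varepsilon)\le\exp\left(-\frac{4\ell}{a}\int_0^\varepsilon\operatorname{artanh}q\,dq\right)\le\exp\left(-\frac{2\ell\varepsilon^2}{a}\Bigl(1+\frac{\varepsilon^2}{6}\Bigr)\right). \tag{7}$$

The final bound also holds for $\varepsilon\ge1$, because $G\le\ell$.

Take $\varepsilon=(1+2u)\sqrt{L/(2\ell)}-u/\ell$. Since $L>1/(2\ell)$, we have $\varepsilon\ge\sqrt{L/(2\ell)}$, and (6) gives $2\ell\varepsilon^2/a\ge L-1/(2\ell)$. Hence

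$$\frac{2\ell\varepsilon^2}{a}\Bigl(1+\frac{\varepsilon^2}{6}\Bigr)\ge\Bigl(L-\frac1{2\ell}\Bigr)\Bigl(1+\frac{L}{12\ell}\Bigr)=L+\frac{L\bigl(L-\frac1{2\ell}\bigr)-6}{12\ell}\ge L,$$

where the last step uses $L\ge\ln16>11/4$. By (7), $G\le\ell\varepsilon$ with probability at least $1-\eta$. The claim follows from (5) and $r\beta_r/\delta\le u$. □

The published statement is thus proved exactly as printed unless both $\delta<1$ and $\eta>1/16$. In that remaining region it is false in general. We do not determine the exact value of $\eta$ at which it begins to fail, but Corollary 3.1 supplies two repairs that hold throughout the region.

## 5. Other Ensembles and Computable Estimates

### 5.1. COMBINATIONS OF DIFFERENT MACHINES

Suppose that machine $t$ has its own stability constants $\beta_r^{(t)}\le\beta_{r-1}^{(t)}$, and set $\beta_k=\sum_tc_t\beta_k^{(t)}$. The inequalities in (1) hold with $p_i\beta_k$ replaced by $\sum_{t:\,i\in I_t}c_t\beta_k^{(t)}$. These quantities still sum over $i$ to $r\beta_k$, which is all the proofs require. So Theorem 3.1, Corollary 3.1 and Theorem 4.2 remain valid. This covers the combinations of support vector machines with different kernels in Theorem 5.3 of (Evgeniou et al., 2004).

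### 5.2. KERNEL MACHINES

Because Theorem 3.1 applies to finite ensembles, it can be combined with the computable leave-one-out estimate in Theorem 3.3 of (Evgeniou et al., 2004). That estimate rests on an inequality of Jaakkola and Haussler (1999), whose short proof we include for completeness.

A kernel machine outputs $f=\sum_j\alpha_jy_jK(\mathbf x_j,\cdot)$, where $\alpha$ is the unique maximizer of $\sum_jS(\alpha_j)-\frac12\|f\|_K^2$ subject to $0\le\alpha_j\le C$. Deleting $z_i$ amounts to forcing the $i$-th coefficient to vanish. Call the resulting solution $\alpha'$, and its output $f'$.

Exchange the $i$-th coordinates of $\alpha$ and $\alpha'$. The modified $\alpha$ is feasible for the reduced problem and the modified $\alpha'$ for the full one, so the sum of the two objective values cannot increase. The terms in $S$ cancel. With $h=\alpha_iy_iK(\mathbf x_i,\cdot)$, what remains is

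$$\|f\|_K^2+\|f'\|_K^2\le\|f-h\|_K^2+\|f'+h\|_K^2 .$$

If $\alpha_i>0$, expanding and dividing by $2\alpha_i$ gives

$$y_if'(\mathbf x_i)\ge y_if(\mathbf x_i)-\alpha_iK(\mathbf x_i,\mathbf x_i).$$

If $\alpha_i=0$, the same inequality holds because $f'=f$. Averaging over the machines, with $\alpha_i^{(t)}=0$ for $i\notin I_t$, and using the monotonicity of $\pi_\delta$, we obtain

$$\mathrm{DLoo}_\delta(F)\le\frac1\ell\sum_{i=1}^{\ell}\pi_\delta\Bigl(\sum_tc_t\alpha_i^{(t)}K^{(t)}(\mathbf x_i,\mathbf x_i)-y_iF(\mathbf x_i)\Bigr). \tag{8}$$

The same holds with $\theta$ in place of $\pi_\delta$ on both sides. Together, (3) and (8) bound the generalization error of the ensemble that was actually trained, without any retraining.

## 6. Conclusions

The stability bound for voting combinations follows from the counting relations (1) and the covariance estimate (4). This route improves the factor $1+2u$ to $\sqrt{1+4u}$ and treats finite and expected combinations together. It does not reach the optimal rate for large $u$, for which the longer arguments of Nguyen-Cung and Nguyen (2026a, 2026b) are available. Like the original proof, it requires weights that are chosen independently of the data.
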